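\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\down}{{\downarrow}}

\title{Aligning Standpoints in Linear Temporal Logic:\\
A Dichotomy for Guarded Negation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who specify the same system usually share only part of their vocabulary. In \emph{standpoint linear temporal logic} (SLTL), each standpoint denotes a set of infinite traces, but these sets can be included in one another only over the whole vocabulary. In this paper, we determine which finer ways of relating standpoints keep the logic decidable. We divide the vocabulary into finitely many topics, each with an unlimited supply of variables, and consider \emph{alignments}: sentences of guarded negation first-order logic that say how traces must coincide on topics. For every fixed consistent alignment, we prove that SLTL satisfiability is either EXPSPACE-complete or $\Sigma^1_1$-complete. The two cases are separated by a model-theoretic property that does not mention time, and this property is decidable. For conjunctions of trace inclusions on sets of topics, it amounts to termination of the core chase. For pairwise agreement on shared topics, it amounts to acyclicity of the hypergraph of vocabularies.
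\end{abstract}

\section{Introduction}

When several parties describe one system, they rarely do so in the same terms. Each states requirements over the part of the vocabulary that concerns it, and integrating their descriptions means asking for compatibility where those parts meet. Database theory studies this as consistency of relations \citep{bfmy}, and formal verification studies it as refinement with hidden variables.

\emph{Standpoint logic} \citep{gr} keeps such perspectives apart with modalities $\Box_s$ and $\Diamond_s$, which range over the interpretations that a standpoint $s$ admits. \citet{ggl} combined it with linear temporal logic (LTL) in order to coordinate conflicting specifications of evolving systems. In the resulting logic, SLTL, a standpoint is a set of infinite traces. Satisfiability is decidable, although the PSPACE bound first announced does not hold: \citet{dw} proved the problem EXPSPACE-complete.

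SLTL matches the traces of two standpoints through the \emph{sharpening} statement $s\preceq t$, which says that every trace of $s$ is a trace of $t$. This is too strong for agents with vocabularies of their own, such as those considered for model checking by \citet{aghamov}. One would rather say that every trace of $s$ coincides with some trace of $t$ \emph{on the topics they share}. But this is a $\forall\exists$ hyperproperty, and such properties can be very costly. \citet[Theorem~3.11]{beutner} showed that LTL specifications become $\Sigma^1_1$-hard under one particular constraint of a similar kind. Their classification is by quantifier prefixes and temporal operators, and it places harmless constraints such as sharpening in the same class as that one. It therefore does not tell us which patterns of agreement can be afforded.

In this paper, we answer that question for all patterns expressible in guarded negation first-order logic \citep{bts}, which we call \emph{alignments}. The alignment is fixed, the temporal formula is the input, and each topic has an unlimited supply of propositional variables. Models are arbitrary sets of infinite traces. Roughly, an alignment is \emph{finitary} if any finitely many traces in any of its models can be accounted for by a finite pattern of traces. We establish the following:
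\begin{enumerate}
\item Under a consistent finitary alignment, SLTL satisfiability is EXPSPACE-complete, so the alignment comes at no cost. It is PSPACE-complete for \emph{flat} formulae, in which standpoint modalities lie only in the scope of Boolean connectives.
\item Under every non-finitary alignment, satisfiability is $\Sigma^1_1$-complete, already for flat formulae. Hence no effective calculus is sound and complete.
\item It is decidable whether an alignment is finitary.
\item A conjunction of trace inclusions on sets of topics is finitary exactly when its core chase always terminates. Pairwise agreement on shared topics is finitary exactly when the hypergraph of vocabularies is acyclic.
\end{enumerate}

The main difficulty is the second item, where a computation has to be simulated using an alignment about which we know only that it is not finitary. Such an alignment need not force a model to follow any particular chain of traces. We attach several simulations to each trace, in such a way that \emph{every} infinite path through a model drives one of them forever.

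Our proof uses mosaics, a standard tool for guarded logics, whose homomorphic images have been studied by \citet{bfkr}. It also borrows the arch factorisation of \citet{hebrard}, the decomposition of rayless graphs of \citet{schmidt}, and the idea of running a machine from arbitrary configurations \citep{hooper}. The closest dichotomy we know is that of \citet{cm}, for homomorphisms from an automatic structure to a fixed finite one. In our lower bound the direction is reversed: the sources are fixed by the alignment, and the target is given by automata.

We proceed as follows. Section~\ref{sec:logic} defines alignments and gives an example. Section~\ref{sec:covers} reduces reasoning under finitary alignments to plain SLTL. Section~\ref{sec:mosaics} decides finitariness and extracts regular counterexamples, which Section~\ref{sec:simulation} uses to simulate computations. Section~\ref{sec:complexity} derives the dichotomy and its corollaries, and Section~\ref{sec:conclusion} concludes.

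\section{Aligned Standpoint Linear Temporal Logic}\label{sec:logic}

We first present the two layers of the language, formulae and alignments, and illustrate them. We then give their semantics and define the property on which the dichotomy turns.

\subsection{Language}

A \emph{vocabulary} consists of \emph{topics} $1,\dots,k$, with $k\ge1$, and a finite set $\St$ of standpoint symbols that contains the universal standpoint $\ast$. Topic $i$ owns the propositional variables $p^i_0,p^i_1,\dots$

\begin{definition}[Formulae]
Formulae are given by the following grammar, where $s\in\St$:
\[
\varphi ::= p^i_j \mid \neg\varphi \mid \varphi\land\varphi \mid \X\varphi \mid \varphi\U\varphi \mid \Diamond_s\varphi .
\]
The other Boolean connectives, $\F$, $\G$ and $\Box_s$ are the usual abbreviations. A formula is \emph{flat} if it is a Boolean combination of formulae $\psi$ and $\Diamond_s\psi$ with $\psi$ in LTL.
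\end{definition}

A trace has one component per topic, so a standpoint can be read as a $k$-ary relation. Alignments speak about these relations.

\begin{definition}[Alignment]
An \emph{alignment} is a first-order sentence $\Theta$ generated by
\[
\theta ::= s(\bar x) \mid x=y \mid \theta\land\theta \mid \theta\lor\theta \mid \exists x\,\theta \mid s(\bar x)\land\neg\theta ,
\]
where $s\in\St$, $\bar x$ is a $k$-tuple of variables, and in the last clause all free variables of $\theta$ occur in $\bar x$.
\end{definition}

For a sentence $\theta$ we write $\neg\theta$ for $\exists\bar x(\ast(\bar x)\land\neg\theta)$. We write $\forall\bar x(s(\bar x)\to\theta)$ for $\neg\exists\bar x(s(\bar x)\land\neg\theta)$. The basic example is \emph{partial sharpening} on a set $Q$ of topics:
\[
s\preceq_Q t \;:=\; \forall\bar x\Big(s(\bar x)\to\exists\bar y\big(t(\bar y)\land\textstyle\bigwedge_{i\in Q}x_i=y_i\big)\Big).
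\]
Ordinary sharpening is the case $Q=\{1,\dots,k\}$, and we regard it as part of the alignment. Alignments can also express unions, intersections and disjointness of standpoints, identify one topic with another, and require each trace of a standpoint to extend to a whole network of compatible traces.

\subsubsection*{Example.}
A railway has three topics: timetable (1), maintenance (2) and signalling (3). The operator $\mathsf{OP}$ is concerned with $\{1,2\}$, the infrastructure manager $\mathsf{IM}$ with $\{1,3\}$, and the safety authority $\mathsf{SA}$ with $\{2,3\}$. Each has its own requirements, such as
\[
\Box_{\mathsf{OP}}\,\G(\mathtt{InService}\to\neg\mathtt{Inspected}),\qquad
\Box_{\mathsf{SA}}\,\G(\mathtt{Fault}\to\F\,\mathtt{Inspected}).
\]
The alignment $\mathsf{OP}\preceq_{\{2\}}\mathsf{SA}$ says that every maintenance history admitted by the operator is acceptable to the authority. It commits the operator to no view on signalling.

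Our results show that this alignment is harmless. If we instead ask every two parties to admit the same histories on their common topic, satisfiability becomes $\Sigma^1_1$-complete. It becomes decidable again if the agreement includes a fourth party that is concerned with all three topics.

\subsection{Semantics}

A \emph{signal} is a map $x:\N\to2^{\N}$, and a \emph{trace} is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of signals. Apart from this grouping of variables, the semantics is that of \citet{ggl}.

\begin{definition}[Satisfaction]
A \emph{temporal standpoint structure} is a pair $\M=\langle\Pi,\lambda\rangle$, where $\Pi$ is a set of traces and $\lambda$ assigns a non-empty subset of $\Pi$ to each $s\in\St$, with $\lambda(\ast)=\Pi$. For $\sigma\in\Pi$ and $n\in\N$:
\begin{itemize}
\item $\M,\sigma,n\models p^i_j$ iff $j\in\sigma_i(n)$;
\item $\M,\sigma,n\models\Diamond_s\varphi$ iff $\M,\sigma',n\models\varphi$ for some $\sigma'\in\lambda(s)$.
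\end{itemize}
Boolean and temporal operators are evaluated along $\sigma$ as in LTL.
\end{definition}

By a \emph{structure}, without qualification, we mean a relational structure with a $k$-ary relation for each $s\in\St$. A \emph{fact} of a structure $A$ is an expression $s(\bar a)$ with $\bar a\in s^A$.

\begin{definition}[Frame]
A \emph{frame} is a structure in which every relation is non-empty and contained in $\ast$, and every element occurs in a $\ast$-tuple. A \emph{$\Theta$-frame} is a frame satisfying $\Theta$, and $\Theta$ is \emph{consistent} if one exists. The \emph{frame of $\M$} consists of the signals occurring in $\Pi$, with $s$ interpreted as $\lambda(s)$. A formula $\varphi$ is \emph{$\Theta$-satisfiable} if $\M,\sigma,0\models\varphi$ for some $\M$ whose frame satisfies $\Theta$ and some $\sigma\in\Pi$.
\end{definition}

\begin{definition}[Cover, Finitary Alignment]
Let $\Phi$ be a set of facts of a structure $B$. A \emph{cover} of $\Phi$ in $B$ is a $\Theta$-frame $C$ with a homomorphism $C\to B$ under which every fact in $\Phi$ is the image of a fact of $C$. The alignment $\Theta$ is \emph{finitary} if, in every $\Theta$-frame, every finite set of facts has a finite cover.
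\end{definition}

For instance, $\Theta=(s\preceq_{\{1\}}t)\land(t\preceq_{\{2\}}s)$ has a one-element frame but is not finitary. Let $s$ consist of the pairs $(2n+1,2n)$ and $t$ of the pairs $(2n+1,2n+2)$, for $n\in\N$. The image of a cover of $s(1,0)$ must contain $t(1,2)$, then $s(3,2)$, and so on.

We use two known results throughout. By \emph{plain} SLTL we mean the logic with $\Diamond_\ast$ as its only standpoint modality and with no alignment. Its satisfiability problem is EXPSPACE-complete \citep{dw}. Guarded negation first-order logic (GNFO) is defined like alignments, but over any relational signature and with equalities also allowed as guards. It is decidable and has the finite model property \citep{bts}. Being a $\Theta$-frame is expressible in GNFO.

\section{Automating Reasoning via Finite Covers}\label{sec:covers}

We fix an alignment $\Theta$. This section shows that, if $\Theta$ is finitary, a bounded number of related traces can be packed into a single trace of plain SLTL. We start with the information about a tuple that matters to $\Theta$.

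\begin{definition}[Query, Type, Profile]
For each subformula $\nu=s(\bar x)\land\neg\theta$ of $\Theta$, take a new $k$-ary symbol $N_\nu$. Let $A^+$ be the expansion of a structure $A$ in which $N_\nu$ consists of the values of $\bar x$ under the assignments satisfying $\nu$. Let $m$ be $k$ plus the number of quantifiers in $\Theta$.

A \emph{query} is a formula $\exists y_1\dots y_m\,\gamma$, where $\gamma$ is a conjunction of equalities and atoms of the expanded signature in the variables $x_1,\dots,x_k,y_1,\dots,y_m$. It is \emph{closed} if no $x_i$ occurs in it. For a $\Theta$-frame $A$, the \emph{type} of a $\ast$-tuple is the set of queries it satisfies in $A^+$, and the \emph{profile} of $A$ is the set of closed queries true in $A^+$.
\end{definition}

Up to repetition of conjuncts there are finitely many queries, and so there are finitely many types and profiles. By \emph{a type} we always mean the type of a $\ast$-tuple in some $\Theta$-frame.

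\begin{lemma}[Transfer]\label{lem:transfer}
Let $A'$ be a non-empty structure for the expanded signature, in which all relations are contained in $\ast$ and all elements occur in $\ast$-tuples. If the queries satisfied by each $\ast$-tuple of $A'$ form a type, then the reduct $C$ of $A'$ to $\St$ is a $\Theta$-frame.
\end{lemma}

\begin{proof}
For a subformula $\theta$ of $\Theta$, obtain $\theta^\circ$ by replacing each maximal subformula $\nu=s(\bar x)\land\neg\theta'$ with $N_\nu(\bar x)$. Then $\theta^\circ$ is existential and positive.

We show by induction on $\nu=s(\bar x)\land\neg\theta$ that $N_\nu$ is the same in $A'$ and in $C^+$. By the induction hypothesis, $\theta$ and $\theta^\circ$ are equivalent in $A'$. Consider the condition that a tuple belongs to $N_\nu$ iff it is a value of $\bar x$ satisfying $s(\bar x)\land\neg\theta^\circ$. This is a Boolean combination of queries. It holds in $A^+$ for every $\ast$-tuple of every $\Theta$-frame $A$, and hence for every $\ast$-tuple of $A'$. For other tuples both sides are false. Thus $A'=C^+$.

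The sentences $\Theta^\circ$ and $\exists\bar y\,s(\bar y)$ are disjunctions of closed queries, and every type contains a disjunct of each. So $C$ satisfies $\Theta$ and its relations are non-empty.
\end{proof}

\begin{lemma}[Unions]\label{lem:union}
The disjoint union of a non-empty family of $\Theta$-frames with the same profile is a $\Theta$-frame.
\end{lemma}

\begin{proof}
Let $A'$ be the disjoint union of the expansions $A_i^+$, and let $\bar a$ be a $\ast$-tuple of $A_i$. A match in $A'$ of a query at $\bar a$ splits into a part inside $A_i^+$ and matches of closed queries in other summands. These closed queries also hold in $A_i^+$. Hence $\bar a$ satisfies the same queries in $A'$ as in $A_i^+$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

A finite frame $K$ \emph{hits} a fact of $A$ if that fact is the image of a fact of $K$ under some homomorphism $K\to A$. It \emph{sweeps} $A$ if it hits every fact of $A$. For fixed $K$, both properties are first-order. A \emph{basis} for $\Theta$ is a finite set of finite $\Theta$-frames such that every $\Theta$-frame is swept by one of them.

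\begin{lemma}[Existence of a basis]\label{lem:basis}
The alignment $\Theta$ is finitary iff it has a basis. In that case a basis can be computed.
\end{lemma}

\begin{proof}
If $K$ sweeps $A$, then any finite set of facts of $A$ is covered by a finite disjoint union of copies of $K$. By Lemma~\ref{lem:union}, an alignment with a basis is therefore finitary.

Now let $\Theta$ be finitary. We first show that each $\Theta$-frame $A$ is swept by some finite $\Theta$-frame. As sweeping is first-order, we may assume that $A$ is $\omega$-saturated. Suppose that for each profile $\pi$ some fact $\alpha_\pi$ of $A$ is hit by no finite $\Theta$-frame of profile $\pi$. The finite set of all $\alpha_\pi$ has a finite cover. That cover has some profile $\pi$ and hits $\alpha_\pi$, a contradiction. Hence there is one profile $\pi$ such that every fact is hit by a finite $\Theta$-frame of profile $\pi$. By saturation, finitely many of these frames suffice. Their disjoint union sweeps $A$, and it is a $\Theta$-frame by Lemma~\ref{lem:union}.

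By compactness, finitely many finite $\Theta$-frames suffice for all $A$. That a given finite set is a basis is a first-order entailment, so a basis can be found by enumerating candidates and proofs.
\end{proof}

We can now define the translation. It introduces a variable $p^a_j$ for each element $a$ of a finite frame.

\begin{definition}[Translation]
Let $K$ be a finite frame and $\bar a\in\ast^K$. The map $\tr_{\bar a}$ commutes with Boolean and temporal operators, and
\[
\tr_{\bar a}(p^i_j)=p^{a_i}_j,\qquad
\tr_{\bar a}(\Diamond_s\psi)=\Diamond_\ast\bigvee_{\bar b\in s^K}\tr_{\bar b}(\psi).
\]
We put $\varphi^K=\bigvee_{\bar a\in\ast^K}\tr_{\bar a}(\varphi)$.
\end{definition}

We will turn frames into temporal standpoint structures by \emph{tagging}. Suppose that a frame has at most $2^{\aleph_0}$ elements, each labelled by a signal that uses only indices below $l$. Let index $l$ hold at a different set of time points for each element. The signals are then pairwise distinct, so they form a temporal standpoint structure whose frame is isomorphic to the given one.

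\begin{theorem}[Soundness and Completeness]\label{thm:translation}
Let $\mathcal K$ be a basis for $\Theta$. A formula $\varphi$ is $\Theta$-satisfiable iff $\varphi^K$ is satisfiable in plain SLTL for some $K\in\mathcal K$.
\end{theorem}

\begin{proof}
Let $\varphi$ use only variables $p^i_j$ with $j<l$. Suppose that $\M$ has frame $A$, and that $\mathcal H$ is a set of homomorphisms $K\to A$ whose images contain all facts of $A$. For $h\in\mathcal H$, let $\sigma_h$ make $p^a_j$ true at time $n$ iff $j<l$ and $j\in h(a)(n)$. Let $\M_{\mathcal H}$ be the plain structure formed by these traces. For every subformula $\psi$ of $\varphi$ and all $\bar a\in\ast^K$,
\begin{equation}\label{eq:tr}
\M_{\mathcal H},\sigma_h,n\models\tr_{\bar a}(\psi)
\quad\text{iff}\quad
\M,h(\bar a),n\models\psi .
\end{equation}
This follows by induction on $\psi$. The case of $\Diamond_s$ uses $\lambda(s)=\{h(\bar b)\mid h\in\mathcal H,\ \bar b\in s^K\}$.

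If $\varphi$ holds in some $\M$ whose frame $A$ satisfies $\Theta$, choose $K\in\mathcal K$ sweeping $A$ and let $\mathcal H$ contain all homomorphisms $K\to A$. By \eqref{eq:tr}, $\varphi^K$ is satisfiable.

Conversely, take a model of $\varphi^K$. For each of its traces $\sigma$, take a copy of $K$ and label each element $a$ with the values of $p^a_0,\dots,p^a_{l-1}$ along $\sigma$. The disjoint union of these copies is a $\Theta$-frame by Lemma~\ref{lem:union}, and tagging turns it into a structure $\M$. Let $\mathcal H$ consist of the inclusions of the copies. Then $\M_{\mathcal H}$ is the given model restricted to the variables $p^a_j$ with $j<l$. By \eqref{eq:tr}, $\varphi$ holds on a trace of $\M$.
\end{proof}

\section{Deciding Finitariness via Mosaics}\label{sec:mosaics}

A cover lies outside the structure it covers. We now replace it by a labelling of that structure, and show that a non-finitary alignment has a counterexample described by finite automata.

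A \emph{labelled tuple} is a pair $(\tau,\bar c)$ of a type and a $k$-tuple. The \emph{elements} of a set $L$ of labelled tuples are the entries of its tuples. A homomorphism between two such sets is a map on elements that preserves labelled tuples. Let $L\down$ be the structure for the expanded signature in which $R(\bar c)$ holds iff $(\tau,\bar c)\in L$ for some $\tau$ containing $R(x_1,\dots,x_k)$. For a $\Theta$-frame $A$, let $\hat A$ be the set of its $\ast$-tuples, labelled by their types. Then $\hat A\down=A^+$. We put $r=k(m+1)$.

\begin{definition}[Tile, Mosaic]
A \emph{tile} is a non-empty set $T$ of labelled tuples with at most $r$ elements such that
\begin{description}
\item[T1] $T$ has a homomorphism to $\hat A$ for some $\Theta$-frame $A$;
\item[T2] if $(\tau,\bar c)\in T$, then $c_i=c_j$ iff $\tau$ contains $x_i=x_j$.
\end{description}
A \emph{mosaic} on a structure $B$ is a set $M$ of labelled tuples over $B$ such that
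\begin{description}
\item[M1] if $(\tau,\bar b)\in M$, $s\in\St$ and $\tau$ contains $s(x_1,\dots,x_k)$, then $s(\bar b)$ is a fact of $B$, which $M$ is said to \emph{show};
\item[M2] all types occurring in $M$ contain the same closed queries;
\item[M3] if $(\tau,\bar b)\in M$ and $q\in\tau$, then there are a tile $T$, a pair $(\tau,\bar c)\in T$ with $T\down\models q(\bar c)$, and a homomorphism $T\to M$ sending $\bar c$ to $\bar b$.
\end{description}
\end{definition}

Every tuple of a mosaic lies in $\ast^B$, by M1. After unfolding the symbols $N_\nu$, the statement that $\bar x$ is a $\ast$-tuple satisfying exactly a given set of queries is in GNFO. Hence the types and, up to isomorphism, the finitely many tiles can be computed from $\Theta$. If we view $M$ as one $k$-ary relation per type, then M1--M3 form a computable first-order sentence.

Unravelling a mosaic yields a cover of bounded treewidth. We represent such covers by words over $D=\{1,\dots,r+2\}$. Intuitively, letters are registers, and reading a letter replaces the content of that register with a new element.

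\begin{definition}[Word Structure]
A word $u\in D^+$ is \emph{alive at} $w$ if $w=uv$ and the last letter of $u$ does not occur in $v$. A \emph{word structure} is a frame whose elements belong to $D^+$ and in which all entries of each fact are alive at its longest entry. A fact $s(\bar w)$ is then determined by its longest entry and the tuple $\bar d$ of last letters of its entries. Let $L_{s,\bar d}$ be the set of longest entries of such facts. The word structure is \emph{regular} if all the languages $L_{s,\bar d}$ are regular.
\end{definition}

\begin{lemma}[Covers and mosaics]\label{lem:mosaic}
Let $\Phi$ be a finite non-empty set of facts of a structure $B$.
\begin{enumerate}
\item[(a)] If $\Phi$ has a cover, then some mosaic shows $\Phi$. If the cover is finite, so is the mosaic.
\item[(b)] If some mosaic shows $\Phi$, then $\Phi$ has a cover that is a word structure.
\item[(c)] If some finite mosaic shows $\Phi$, then $\Phi$ has a finite cover.
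\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a cover $h:C\to B$, take $M=h(\hat C)$. Conditions M1 and M2 are immediate. For M3, choose $(\tau,\bar c)\in\hat C$ with $h(\bar c)=\bar b$, a match of $q$ at $\bar c$, and a $\ast$-tuple through each of the $m$ witnesses. The restriction of $\hat C$ to the entries of these $m+1$ tuples is the required tile.

(b) We build a tree whose nodes $v$ carry copies $T_v$ of tiles and homomorphisms $h_v:T_v\to M$. For each fact in $\Phi$, choose a labelled tuple showing it and apply M3 to any query of its type. Take disjoint copies of the resulting tiles, and make one of them the root and the others its children. Next, for every node $v$, every $(\tau,\bar d)\in T_v$ and every $q\in\tau$, add a child carrying a tile given by M3 for $(\tau,h_v(\bar d))$ and $q$. Identify its tuple $\bar c$ with $\bar d$, which T2 permits, and let its other elements be fresh. An element that occurs in two tiles then occurs in all tiles between them. Let $L$ be the union of the $T_v$.

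We claim that if $(\tau,\bar d)\in T_v$, then $\bar d$ satisfies in $L\down$ exactly the queries in $\tau$. Those in $\tau$ are witnessed in the children of $v$. Conversely, take a match of a query $q$ at $\bar d$. Choose a finite connected set $Z\ni v$ of nodes, and assign each conjunct of $q$ to a node of $Z$ in whose tile it is matched. We prove $q\in\tau$ by induction on $|Z|$. Fix a homomorphism $g:T_v\to\hat A$ as in T1.

Let $u\in Z$ be a neighbour of $v$, and suppose that $T_u$ and $T_v$ were glued along $(\rho,\bar e)$. Collect the conjuncts assigned to the branch of $Z\setminus\{v\}$ containing $u$. If one of their variables has its value in $T_v$, that value is some $e_i$, and we rename the variable to $x_i$. The other variables are among $y_1,\dots,y_m$. This gives a query $q_u$ that is matched at $\bar e$ within the branch. By the induction hypothesis $q_u\in\rho$, so $A^+\models q_u(g(\bar e))$. If instead $u$ and $v$ are two of the initial nodes, then $q_u$ is closed. It holds in $A^+$ by the induction hypothesis, applied to any labelled tuple of $T_u$, and M2.

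The conjuncts assigned to $v$ are preserved by $g$, and a variable with value outside $T_v$ occurs in at most one branch. So these matches combine into a match of $q$ at $g(\bar d)$ in $A^+$. Thus $q\in\tau$, which proves the claim. By Lemma~\ref{lem:transfer}, the reduct $C$ of $L\down$ is a $\Theta$-frame. By M1, the union of the $h_v$ makes it a cover of $\Phi$.

It remains to name the elements of $C$ by words. We give each node $v$ a word $w_v$ at which the elements of $T_v$ are alive, with last letters in $\{1,\dots,r\}$. The root receives the word $1\,2\cdots n$, whose non-empty prefixes name its $n$ elements. If the $j$-th child of $v$ has $n$ fresh elements, it receives
\[
w_v\,(r+1)^j\,(r+2)\,d_1\cdots d_n .
\]
Here $d_1,\dots,d_n\le r$ are distinct and differ from the last letters of the elements shared with $v$. The prefixes ending at $d_1,\dots,d_n$ name the fresh elements. This naming is injective, and every fact lies within a tile, so $C$ becomes a word structure.

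(c) By (b), $\Phi$ has a cover in the finite substructure $B_0$ induced by the elements of the mosaic. Introduce a unary predicate, or colour, for each element of $B_0$. A cover amounts to a $\Theta$-frame in which every element has exactly one colour, the colours of every $s$-tuple form a tuple of $s^{B_0}$, and every fact of $\Phi$ arises in this way. This is expressible in GNFO, so the finite model property applies.
\end{proof}

An \emph{obstacle} is a pair $(O,\Phi)$, where $O$ is a word structure satisfying $\Theta$ and $\Phi$ is a finite non-empty set of facts with no finite cover in $O$.

\begin{theorem}[Regular obstacles]\label{thm:obstacle}
It is decidable whether a given alignment is finitary. If it is not, then it has an obstacle $(O,\Phi)$ with $O$ regular.
\end{theorem}

\begin{proof}
An obstacle shows that $\Theta$ is not finitary. Conversely, let $\Phi_0$ be a finite set of facts with no finite cover in a $\Theta$-frame $A$. We may assume that it is non-empty. Since $A$ itself covers $\Phi_0$, Lemma~\ref{lem:mosaic} gives a cover $h:O\to A$ that is a word structure. Choose a finite set $\Phi$ of facts of $O$ with $h(\Phi)=\Phi_0$. A finite cover of $\Phi$ would compose with $h$ to a finite cover of $\Phi_0$. So $(O,\Phi)$ is an obstacle.

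A word structure is described by the finitely many subsets $L_{s,\bar d}$ of the tree $D^*$. Sets of its facts and mosaics on it are described in the same way. The prefix order and finiteness of sets are definable in monadic second-order logic (MSO) over this tree. By Lemma~\ref{lem:mosaic}, $\Phi$ has a finite cover iff a finite mosaic shows it. Hence a computable MSO formula defines the obstacles. The MSO theory of the tree is decidable \citep{rabin69}, and every satisfiable MSO formula is satisfied by regular sets \citep{rabin72}.
\end{proof}

\section{Simulating Computations via Obstacles}\label{sec:simulation}

In this section, $\Theta$ is not finitary and $(O,\Phi)$ is a fixed obstacle with $O$ regular. An \emph{automatic successor tree} is a rooted tree whose nodes are words over a finite alphabet $\Sigma$, and whose parent--child relation $E$ is recognised by a synchronous two-tape automaton. Deciding whether such a tree has an infinite branch is $\Sigma^1_1$-complete \citep{kl}. We reduce this problem to $\Theta$-satisfiability.

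An obvious attempt is to store the $n$-th configuration of a machine in the elements of $O$ of length $n$. This fails because a fact may relate elements whose lengths are arbitrarily far apart, while a formula can check only boundedly many steps. A model could therefore jump to a configuration that was never computed. We deal with this in two stages. First we choose a machine for which such configurations do no harm, and then we measure time so that every fact spans at most one step.

A \emph{two-head automaton} reads an infinite word over $\Sigma\cup\{\#\}$. A \emph{configuration} $(\kappa,n_1,n_2)$ consists of one of finitely many states and two head positions. Depending on the state and the two letters scanned, the automaton deterministically either halts, or changes state and moves one head one position to the right. Let $\mathcal Z$ be the set of infinite words containing $\#$ infinitely often.

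\begin{lemma}[Two-head automata]\label{lem:heads}
From $E$ one can compute a two-head automaton $\mathcal A$ with a state $\kappa_0$ such that:
\begin{enumerate}
\item[(a)] if the tree has an infinite branch, then on some $z\in\mathcal Z$ the automaton runs forever from $(\kappa_0,o,o)$ for every $o\in\N$;
\item[(b)] otherwise, it halts from every configuration on every $z\in\mathcal Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
From $\kappa_0$, the automaton moves each head to the first $\#$ at or after its position, and then moves the second head to the next $\#$. It then works in rounds. A round checks that both heads scan $\#$ and moves each to its next $\#$. Meanwhile it runs a deterministic automaton for $E$ on the two words passed over. It halts if either check fails.

For (a), take $z=\#u_0\#u_1\#\cdots$, where $u_0,u_1,\dots$ is an infinite branch. For (b), let $u_0,u_1,\dots$ be the words between consecutive occurrences of $\#$ in $z$. An infinite run eventually starts a round, say in front of $u_i$ and $u_j$. Then $(u_{i+n},u_{j+n})\in E$ for all $n$. If $j\le i$, we obtain an infinite sequence of ancestors, which is impossible in a rooted tree. If $j>i$, we obtain an infinite branch.
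\end{proof}

We measure time with one clock for each set of registers. The clock ticks when all its registers have been overwritten, and it is replaced by a new clock after any other register has been overwritten.

\begin{definition}[Segment, Arch]
Let $\emptyset\ne J\subseteq D$, and number the positions of words from $0$. A \emph{$J$-segment} of $w$ is a maximal non-empty interval $[o,e)$ of positions whose letters belong to $J$. We refer to it as $(J,o)$. From the left, repeatedly cut off the shortest piece of the segment that contains every letter of $J$. These pieces are its \emph{arches}, and $a_{J,o}(w)$ is their number.
\end{definition}

If $u$ is a prefix of $w$, then every segment $(J,o)$ of $u$ is also a segment of $w$, possibly a longer one.

\begin{lemma}[At most one tick]\label{lem:arch}
If $u$ is alive at $w$ and $(J,o)$ is a segment of $u$, then $a_{J,o}(w)-a_{J,o}(u)\in\{0,1\}$.
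\end{lemma}

\begin{proof}
If the segment does not contain the last position of $u$, it is the same in $w$. Otherwise the last letter $d$ of $u$ belongs to $J$. If $w$ completed two further arches, the second would lie entirely after $u$ and contain $d$. Then $u$ would not be alive at $w$.
\end{proof}

We now attach a configuration to every segment, including the segments that have already ended.

\begin{definition}[Decorated Obstacle]
The elements of the structure $B_E$ are the triples $(z,w,c)$, where $z\in\mathcal Z$, $w\in D^+$, and $c$ assigns to each $J$-segment $[o,e)$ of $w$ a configuration $c(J,o)$ of $\mathcal A$ with both heads in $[o,e]$. A tuple of elements $(z_i,w_i,c_i)$, for $1\le i\le k$, belongs to $s$ iff
\begin{description}
\item[B1] $z_1=\dots=z_k$, and $s(w_1,\dots,w_k)$ is a fact of $O$;
\item[B2] whenever $w_i$ is a prefix of $w_j$ and $(J,o)$ is a segment of $w_i$, the automaton on $z_1$ leads from $c_i(J,o)$ to $c_j(J,o)$ in exactly $a_{J,o}(w_j)-a_{J,o}(w_i)$ steps.
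\end{description}
\end{definition}

In B2 the word $w_i$ is alive at $w_j$, since both are alive at the longest entry. By Lemma~\ref{lem:arch}, at most one step has to be checked.

\begin{lemma}[Definability]\label{lem:define}
From $E$ one can compute a number $l$, an injective coding of the elements of $B_E$ by signals with indices below $l$, and LTL formulae $\psi_s$ with the following property. A trace satisfies $\psi_s$ at time $0$ iff its signals, restricted to indices below $l$, code a tuple of $s^{B_E}$.
\end{lemma}

\begin{proof}
There is a deterministic finite automaton $\mathcal D$ whose state after reading $u$ tells which languages $L_{s,\bar d}$ contain $u$ and, for each $J$, whether an arch of a $J$-segment ends at the last position of $u$. For the latter, it stores the letters read since the last such arch or the last letter outside $J$.

The code of $(z,w,c)$ has several tracks. One holds $z$. Another holds $w$ and the run of $\mathcal D$ on it, followed by blanks. For each $J$, two more tracks mark the head positions of all configurations $c(J,o)$, with the state written at the mark of the first head. The closed intervals $[o,e]$ of different $J$-segments are disjoint, so these marks determine $c$. We write the letters of the resulting finite alphabet in binary, using $l$ variables.

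Being a code is first-order expressible over $(\N,<)$. Indeed, $\#$ must occur infinitely often, $w$ must be finite and non-empty, the run must be locally correct, and the marks for $J$ must consist of exactly one mark per head in each interval $[o,e]$. Condition B1 is first-order too: equality of tracks, aliveness and last letters are, and membership in $L_{s,\bar d}$ is read off the last state of $\mathcal D$. In B2, the difference is $1$ iff an arch of the segment ends in $w_j$ at a position $\ge|w_i|$, which is visible in the run of $\mathcal D$. Otherwise it is $0$. Equality of configurations and a single step of $\mathcal A$ are first-order conditions on the marks and on $z$.

Finally, every first-order sentence over infinite words can be effectively translated into an LTL formula that is equivalent at time $0$ \citep{gpss}.
\end{proof}

For a fact $\alpha=s(\bar w)$ in $\Phi$, let $\chi_\alpha$ be an LTL formula saying that the word tracks of the $k$ signals spell $\bar w$. The reduction maps $E$ to the flat formula
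\[
\varphi_E\;=\;\bigwedge_{s\in\St}\Box_s\psi_s\;\land\bigwedge_{\alpha=s(\bar w)\in\Phi}\Diamond_s\chi_\alpha .
\]

\subsection{Soundness}

We show that a model of $\varphi_E$ yields an infinite branch. Two distinct elements of a structure are \emph{adjacent} if they occur in a common fact. A \emph{ray} is an infinite sequence of distinct elements in which consecutive ones are adjacent.

\begin{lemma}[Absence of rays]\label{lem:noray}
If the tree has no infinite branch, then $B_E$ has no ray.
\end{lemma}

\begin{proof}
By B1, a ray has the form $(z,w_n,c_n)_{n\in\N}$ for a single $z$, and of any two consecutive words $w_n,w_{n+1}$ one is a prefix of the other. For fixed $z$, only finitely many elements have a word of any given length. Hence $|w_n|\to\infty$. It follows that, for every $i$, the first $i$ letters of $w_n$ are eventually constant. So the $w_n$ converge to an infinite word $w_\infty$.

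Let $J$ be the set of letters that occur infinitely often in $w_\infty$, and let $o$ be the least position from which only letters of $J$ occur. For all large $n$, the pair $(J,o)$ is a segment of $w_n$. Since $w_\infty$ has infinitely many arches from $o$ onwards, $a_{J,o}(w_n)\to\infty$.

By Lemma~\ref{lem:heads}(b), $\mathcal A$ halts on $z$ from $c_n(J,o)$ after some number $t_n\in\N$ of steps. As $\mathcal A$ is deterministic, B2 gives
\[
t_n+a_{J,o}(w_n)=t_{n+1}+a_{J,o}(w_{n+1})
\]
for all large $n$, whichever of the two words is longer. Thus $a_{J,o}(w_n)$ is bounded, a contradiction.
\end{proof}

The next lemma lets us shrink a mosaic on a structure without rays.

\begin{lemma}[Shrinking]\label{lem:shrink}
Let $A$ be a structure over any finite relational signature, and suppose that $A$ has no ray. Every first-order sentence with parameters that holds in $A$ also holds in some finite induced substructure containing the parameters.
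\end{lemma}

\begin{proof}
Let $n$ be the quantifier rank of the sentence. For disjoint sets $P$ and $X$ of elements, with $P$ finite, call $(P,X)$ \emph{reducible} if there is a finite $X'\subseteq X$ such that the substructures induced by $P\cup X$ and $P\cup X'$ agree on all sentences of rank $n$ with parameters from $P$. We make two observations.
\begin{enumerate}
\item[(i)] If $(P,Y)$ is reducible for every connected component $Y$ of $X$, then so is $(P,X)$. Indeed, replace each $Y$ by its finite subset $Y'$. The substructures on the sets $P\cup Y'$ fall into finitely many rank-$n$ equivalence classes over $P$. Keep $n$ members of each class, or all of them if there are fewer. No fact meets two components, so Ehrenfeucht--Fra\"iss\'e strategies on the pieces combine into a strategy for the whole.
\item[(ii)] If $v\in X$ and $(P\cup\{v\},X\setminus\{v\})$ is reducible, then so is $(P,X)$.
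\end{enumerate}

Let $P_0$ be a finite non-empty set containing the parameters, and suppose that $(P_0,A\setminus P_0)$ is not reducible. By (i), $(P_0,X_0)$ is irreducible for some connected $X_0$. Choose $v_0\in X_0$. Given an irreducible pair $(P_i,X_i)$ with $X_i$ connected and $v_i\in X_i$, put $P_{i+1}=P_i\cup\{v_i\}$. By (ii) and (i), $(P_{i+1},X_{i+1})$ is irreducible for some component $X_{i+1}$ of $X_i\setminus\{v_i\}$. Since $X_i$ is connected, $X_{i+1}$ contains a neighbour $v_{i+1}$ of $v_i$. Then $v_0,v_1,\dots$ is a ray, a contradiction.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $\varphi_E$ is $\Theta$-satisfiable, then the tree has an infinite branch.
\end{theorem}

\begin{proof}
Let $A$ be the $\Theta$-frame of a model of $\varphi_E$. By Lemma~\ref{lem:define}, decoding signals is a homomorphism $A\to B_E$. For each $\alpha\in\Phi$, its image contains a fact whose word components form $\alpha$. Let $\Phi'$ consist of one such fact for each $\alpha$. Then $A$ covers $\Phi'$, so some mosaic on $B_E$ shows $\Phi'$ by Lemma~\ref{lem:mosaic}(a).

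Suppose that the tree has no infinite branch. All tuples of the mosaic are $\ast$-tuples, so the expansion of $B_E$ by the mosaic has no ray, by Lemma~\ref{lem:noray}. Being a mosaic that shows $\Phi'$ is first-order, with the entries of $\Phi'$ as parameters. Lemma~\ref{lem:shrink} therefore gives a finite mosaic showing $\Phi'$, and Lemma~\ref{lem:mosaic}(c) gives a finite cover of $\Phi'$ in $B_E$. By B1, composing this cover with $(z,w,c)\mapsto w$ gives a finite cover of $\Phi$ in $O$. This contradicts the choice of $(O,\Phi)$.
\end{proof}

\subsection{Completeness}

For the converse we decorate $O$ itself with genuine runs.

\begin{theorem}[Completeness]\label{thm:complete}
If the tree has an infinite branch, then $\varphi_E$ is $\Theta$-satisfiable.
\end{theorem}

\begin{proof}
Take $z$ from Lemma~\ref{lem:heads}(a). For an element $w$ of $O$ and a $J$-segment $[o,e)$ of $w$, let $c_w(J,o)$ be the configuration reached from $(\kappa_0,o,o)$ after $a_{J,o}(w)$ steps. There are at most $e-o$ arches, so both heads lie in $[o,e]$. By construction, $w\mapsto(z,w,c_w)$ is an injective homomorphism $O\to B_E$. Replace each element of $O$ by the code of its image. We obtain a temporal standpoint structure whose frame is isomorphic to $O$, and hence satisfies $\Theta$. It satisfies each $\Box_s\psi_s$ by Lemma~\ref{lem:define}, and the facts in $\Phi$ witness the remaining conjuncts.
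\end{proof}

\section{Computational Complexity}\label{sec:complexity}

We now combine the two reductions.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix a vocabulary and a consistent alignment $\Theta$.
\begin{enumerate}
\item If $\Theta$ is finitary, then $\Theta$-satisfiability is EXPSPACE-complete, and it is PSPACE-complete for flat formulae.
\item Otherwise, $\Theta$-satisfiability is $\Sigma^1_1$-complete, and it remains so for flat formulae.
\end{enumerate}
Given the vocabulary and $\Theta$, it is decidable which case holds.
\end{theorem}

\begin{proof}
(1) By Lemma~\ref{lem:basis} and Theorem~\ref{thm:translation}, it suffices to test $\varphi^K$ for a fixed finite set of frames $K$. The formula $\tr_{\bar a}(\Diamond_s\psi)$ does not depend on $\bar a$. Working from the inside out, replace each such formula $\eta$ by a fresh variable $p_\eta$ and add the conjunct $\G\Box_\ast(p_\eta\leftrightarrow\eta)$. The result is equisatisfiable and has size polynomial in the sizes of $\varphi$ and $K$. This gives membership in EXPSPACE.

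If $\varphi$ is flat, then $\varphi^K$ is flat and already of polynomial size. Guess which of its subformulae $\Diamond_\ast\psi$ are true, and let $\beta$ be the conjunction of $\neg\psi$ over the false ones. It remains to check that $\beta\land\psi$ is LTL-satisfiable for each true one, and that $\beta$ is satisfiable together with $\varphi^K$ after the guessed values are substituted. LTL satisfiability is PSPACE-complete \citep{sc}, so polynomial space suffices.

For hardness, write a plain SLTL formula $\varphi$ in the variables of topic~$1$. If it is $\Theta$-satisfiable, it is satisfiable. Conversely, for each trace $\sigma$ of a model of $\varphi$, take a copy of one fixed countable $\Theta$-frame and label all its elements with the restriction of $\sigma$ to the variables of $\varphi$. Lemma~\ref{lem:union} and tagging show that $\varphi$ is $\Theta$-satisfiable. The lower bounds for plain SLTL and for LTL therefore carry over.

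(2) Hardness follows from Theorems~\ref{thm:obstacle}, \ref{thm:sound} and~\ref{thm:complete}. For membership, view a model as a first-order structure with sorts for signals and for $\N$. Its relations are the standpoints, the order on $\N$, and the relation $j\in x(n)$. Both $\Theta$ and $\varphi$ are first-order properties of this structure, so a countable elementary substructure containing $\N$ is again a model. A countable model is coded by a set of natural numbers, and satisfaction in a coded structure is uniformly $\Delta^1_1$. Hence the problem is in $\Sigma^1_1$.

The last assertion is Theorem~\ref{thm:obstacle}.
\end{proof}

For partial sharpenings, the criterion is a familiar one. Given a conjunction $\Theta$ of them, let $\Delta_\Theta$ consist of its conjuncts together with $s\preceq_{\{1,\dots,k\}}\ast$ and $\ast\preceq_\emptyset s$ for all $s$, read as inclusion dependencies. A \emph{universal model} of a finite set $I$ of facts is a set of facts that contains $I$, satisfies $\Delta_\Theta$, and maps to every other such set by a homomorphism fixing the elements of $I$. One always exists, and the core chase terminates on $I$ iff a finite one exists \citep{dnr}. Termination on all $I$ is known to be decidable for such dependencies \citep{lmtu}.

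\begin{corollary}[Partial sharpening]\label{cor:chase}
Let $\Theta$ be a conjunction of partial sharpenings. Then $\Theta$-satisfiability is decidable iff the core chase of $\Delta_\Theta$ terminates on every finite set of facts.
\end{corollary}

\begin{proof}
The $\Theta$-frames are exactly the non-empty sets of facts satisfying $\Delta_\Theta$. A finite universal model of a non-empty $I$ is thus a finite cover of $I$ in every $\Theta$-frame containing $I$. Conversely, let $\Theta$ be finitary and let $A$ be a universal model of a non-empty $I$. The image of a finite cover of $I$ in $A$ satisfies $\Delta_\Theta$, because homomorphic images preserve inclusion dependencies. It contains $I$ and is contained in $A$, so it is a finite universal model. Now apply Theorem~\ref{thm:main}.
\end{proof}

We return to the setting of our example. Suppose that $\St\ne\{\ast\}$ and that each $s\ne\ast$ is concerned with a set $V_s$ of topics. \emph{Pairwise agreement} is the conjunction of $s\preceq_{V_s\cap V_t}t$ over all $s,t\ne\ast$. The hypergraph $(V_s)_s$ is \emph{acyclic} if it has a \emph{join tree}: a tree on the standpoints $s\ne\ast$ in which, for each topic $i$, those with $i\in V_s$ are connected.

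\begin{corollary}[Agreement]\label{cor:agree}
Satisfiability under pairwise agreement is $\Sigma^1_1$-complete for every fixed cyclic hypergraph, already for flat formulae. For acyclic hypergraphs it is in EXPSPACE, and in PSPACE for flat formulae, even if the hypergraph is part of the input.
\end{corollary}

\begin{proof}
Suppose that there is a join tree. Let $K$ have one $s$-tuple for each $s\ne\ast$, whose $i$-th entry is $i$ if $i\in V_s$ and $(s,i)$ otherwise. Let $\ast^K$ consist of these tuples and one more tuple of distinct fresh elements. This frame satisfies pairwise agreement. Given a fact $s(\bar a)$, with $s\ne\ast$, in any frame satisfying pairwise agreement, traverse the join tree from $s$. At each standpoint, choose a tuple that agrees with its parent's tuple on their common topics. By connectedness, any two chosen tuples agree on their common topics. The extra tuple of $K$ can be mapped to any $\ast$-tuple. So $\{K\}$ is a basis of polynomial size, and the upper bounds follow as in Theorem~\ref{thm:main}.

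Now let the hypergraph be cyclic, and join two topics by an edge if some $V_s$ contains both. By \citet{bfmy}, this graph has a chordless cycle of length at least four, or a clique that is contained in no $V_s$. Let $W$ be the vertex set of such a cycle or a minimal such clique, where we ignore topics outside all $V_s$. Then $n=|W|\ge3$. The maximal sets $W_1,\dots,W_n$ among the $V_s\cap W$ are the edges of the cycle or all subsets of $W$ of size $n-1$, respectively. (\citet{ak} use the same two families for bag consistency.) In both cases $|W_i|\ge2$, and deleting one topic from $W_i$ leaves a subset of exactly one other $W_j$. Two sets that are not related in this way are disjoint.

A \emph{face} of a tuple indexed by $W_i$ is its restriction to all but one of its topics. Start with one tuple on $W_1$. Whenever a face lies in only one tuple, extend it by a fresh value to a tuple on the other set $W_j$ containing its topics, and treat every face eventually. All other faces of a new tuple contain its fresh value. In the limit, therefore, every face lies in exactly two tuples, and sharing a face makes the tuples an infinite connected graph. Let $R_i$ be the set of tuples on $W_i$. The $R_i$ are non-empty, and any two have the same projection on their common topics.

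For each $s\ne\ast$, choose $W_i\supseteq V_s\cap W$. Interpret $s$ as the projection of $R_i$ on $V_s\cap W$, padded with one fixed value on all other topics, and interpret $\ast$ as the union of these relations. This frame satisfies pairwise agreement, and so does the image of any cover in it. Choose for each $i$ a standpoint with $V_s\cap W=W_i$. On these standpoints, the image gives a non-empty set of tuples that is closed under sharing a face. It is therefore infinite. Thus there is no finite cover, and Theorem~\ref{thm:main}(2) applies.
\end{proof}

Lastly, Theorem~\ref{thm:main} does not extend to all first-order sentences. Let $k=2$ and $\St=\{\ast\}$, and let $\Theta_\times$ be the sentence
\[
\forall x\,y\,x'\,y'\,\big(\ast(x,y)\land\ast(x',y')\to\ast(x,y')\big),
\]
which says that the two topics are independent.

\begin{proposition}
In every frame satisfying $\Theta_\times$, every finite set of facts has a finite cover, but $\Theta_\times$-satisfiability is undecidable.
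\end{proposition}

\begin{proof}
A finite non-empty set of pairs is covered by the product of its two projections. For undecidability, we reduce from the problem of tiling $\N\times\N$ with a given finite set of dominoes \citep{berger}. In each topic $i$, use a marker variable $\mu^i$ and one variable per domino. Let $\mathit{rows}$ be an LTL formula saying that both signals carry an infinite, horizontally matching row. Let $\mathit{same}$ say that their current dominoes are equal, and let $\mathit{fits}$ say that the second fits on top of the first. Consider
\[
\G\Diamond_\ast(\mu^1\land\mu^2)\;\land\;
\Box_\ast\Big(\mathit{rows}\land\big(\F(\mu^1\land\mu^2)\to\G\,\mathit{same}\big)\land\big(\F(\mu^1\land\X\mu^2)\to\G\,\mathit{fits}\big)\Big).
\]
In a model, choose for each $n$ a trace $(x_n,y_n)$ with both markers true at time $n$. Then $x_n$ and $y_n$ carry the same row, and the traces $(x_n,y_{n+1})$ show that these rows form a tiling. Conversely, given a tiling, let $x_n$ carry its $n$-th row, with the marker true only at time $n$. The set of all pairs $(x_n,x_{n'})$ is a model.
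\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have classified all guarded negation constraints on how the traces of standpoints coincide on topics. Each fixed constraint can either be compiled into plain SLTL with polynomial overhead, or makes satisfiability $\Sigma^1_1$-complete, and one can decide which. In the first case any decision procedure for plain SLTL can be reused, and flat formulae need only an LTL solver. For pairwise agreement, the test is simply whether the hypergraph of vocabularies is acyclic.

Several questions remain. Our general test goes through Rabin's theorem, and we have not determined its exact complexity. We have not classified satisfiability over finite sets of traces or over standpoints generated by finite transition systems. Our upper bounds use a spare variable per topic for tagging. This is immaterial for conjunctions of partial sharpenings, which survive the deletion of variables, but alignments such as disjointness may behave differently when only the variables of the input formula exist. Finally, a classification that includes independence constraints will need a different criterion.

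\end{document}
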